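# A short convergence proof of the Schwarz method for strongly nonlinear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Badea's convergence theorem and error estimate for successive subspace corrections on a closed convex set in a reflexive Banach space. The hypotheses are his: the convex set admits a stable decomposition, and the derivative of the functional is uniformly monotone and uniformly continuous on bounded sets, with power moduli for the error estimate. Both results follow from one telescoping inequality. For convex sets closed under pointwise convex combinations, a second telescoping formula gives the decomposition explicitly. It yields the constants of the one-level and, for scalar functions, the two-level Schwarz method with linear finite elements.

**Keywords:** Schwarz method, subspace correction, nonlinear variational inequalities, finite elements

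**AMS subject classification:** 65N55, 65N30, 65J15

## 1 Introduction

Convergence rates of multiplicative Schwarz methods were obtained for linear problems by Bramble, Pasciak, Wang and Xu [6], and for unconstrained convex minimization by Tai and Xu [12]. For quadratic functionals on convex sets, convergence is due to Badea [2] and its rate to Badea, Tai and Wang [4]. Badea [1] treated constrained non-quadratic functionals in Banach spaces (see also [3]). Our goal is a simpler proof of his result, Theorems 2.1 and 3.1 of [1], and of its one- and two-level applications.

In [1] the functional is linearized at the last iterate of a sweep. The stability assumption then produces terms with no counterpart on the other side of the inequality. They have to be converted into energies, split, and absorbed with a free parameter. We instead add the convexity inequalities along the path that starts at the *solution* and runs through the iterates of the sweep. Their remainders add up to exactly the quantity in the stability assumption, and the estimate closes at once.

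The closest argument we know is Park's [10, Proposition 3.4]. It obtains this cancellation by expanding squares, for a quadratic energy with a nonsmooth term in a Hilbert space. Short proofs are also known for strongly convex functionals with Lipschitz derivative, either without constraints (Chen, Hu and Wise [8]) or with two separable blocks (Both [5]). These results do not cover the hypotheses of [1].

The constant in [1] contains optional coupling coefficients $\varepsilon_{ij}$. For the choice $\varepsilon_{ij}=1$, which is always admissible, our estimate implies that of [1]. For other choices the two constants involve different entries $\varepsilon_{ij}$ and need not be comparable. We recover the constant of [1] in that case too (Remark 3.2), but by Badea's own step, which we do not claim to simplify.

Section 2 contains the basic inequality and the convergence theorem, and Section 3 the error estimate. Section 4 verifies the assumption in Sobolev spaces, with one formula in place of the induction in [1]. Section 5 treats the one- and two-level methods.

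## 2 General convergence result

Throughout, $V$ is a reflexive Banach space with closed subspaces $V_1,\dots,V_m$, and $K\subset V$ is nonempty, closed and convex.

**Assumption 2.1.** *Let $v,w\in K$ and $w_i\in V_i$ be such that all the points $x_i=w+w_1+\dots+w_i$ lie in $K$, and put $x_0=w$. Then there are $v_i\in V_i$ with*

$$x_{i-1}+v_i\in K\quad(1\le i\le m),\qquad \sum_{i=1}^m v_i=v-w,\tag{2.1}$$

*and the $v_i$ stay bounded when $v-w,w_1,\dots,w_m$ stay bounded.*

Let $F:K\to\mathbf R$ be Gâteaux differentiable, and coercive if $K$ is unbounded. Suppose that for every $M>0$ and all $x,y\in K$ of norm at most $M$,

$$\langle F'(y)-F'(x),y-x\rangle\ge\alpha_M(\|y-x\|),\qquad \|F'(y)-F'(x)\|_{V'}\le\beta_M(\|y-x\|).\tag{2.2}$$

Here $\alpha_M$ is continuous and strictly increasing, $\beta_M$ is continuous at $0$, and both vanish at $0$. Integrating the first inequality along the segment from $x$ to $y$ gives

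$$F(x)-F(y)+\lambda_M(\|x-y\|)\le\langle F'(x),x-y\rangle,\qquad \lambda_M(\tau)=\int_0^\tau\alpha_M(t)\,\frac{dt}t.\tag{2.3}$$

Thus $F$ is strictly convex and weakly lower semicontinuous, so it has a unique minimizer $x$ on each nonempty closed convex set $S\subset K$. For $y\in S$ and $M\ge\|x\|,\|y\|$, this minimizer satisfies

$$\langle F'(x),y-x\rangle\ge0,\qquad\text{hence}\qquad\lambda_M(\|y-x\|)\le F(y)-F(x).\tag{2.4}$$

We seek the minimizer $u$ of $F$ on $K$.

**Algorithm 2.1.** *Choose $u^0\in K$. For $n\ge0$ and $i=1,\dots,m$, let $u^{n+\frac im}=u^{n+\frac{i-1}m}+w_i^{n+1}$ minimize $F$ on $K\cap(u^{n+\frac{i-1}m}+V_i)$.*

The energy never increases, so $u$ and all the iterates have norm at most some $M$. We fix this $M$, omit it from the notation, and write

$$e_n=F(u^n)-F(u),\qquad D_n=e_n-e_{n+1}.$$

Applying (2.4) to the global problem and to the local problems gives

$$\lambda(\|u^{n+\frac im}-u\|)\le e_n\quad(0\le i\le m),\qquad\sum_{i=1}^m\lambda(\|w_i^{n+1}\|)\le D_n.\tag{2.5}$$

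For a given $n$ and $1\le i\le m$, put $x_i=u^{n+\frac im}$, $g_i=F'(x_i)$ and $w_i=w_i^{n+1}$. Let $v_1,\dots,v_m$ be given by Assumption 2.1 for $v=u$, $w=x_1$ and the increments $0,w_2,\dots,w_m$. The point $x_1+v_1$ is admissible in the first local problem, and $x_{i-1}+v_i$ is admissible in the $i$-th for $i\ge2$. By (2.1) and (2.4),

$$\sum_{i=1}^mv_i=u-x_1,\qquad\langle g_1,v_1\rangle\ge0,\qquad\langle g_i,w_i\rangle\le\langle g_i,v_i\rangle\quad(i\ge2).\tag{2.6}$$

**Lemma 2.1.** *With this notation,*

$$e_{n+1}+\lambda(\|x_1-u\|)+\sum_{i=2}^m\lambda(\|w_i\|)\le\sum_{2\le j\le i\le m}\langle g_j-g_{j-1},v_i\rangle.\tag{2.7}$$

*Proof.* Add (2.3) for the pairs $(x,y)=(x_1,u),(x_2,x_1),\dots,(x_m,x_{m-1})$. The values of $F$ telescope to $e_{n+1}$. Hence the left side of (2.7) is at most

$$\langle g_1,x_1-u\rangle+\sum_{i=2}^m\langle g_i,w_i\rangle\le\sum_{i=2}^m\langle g_i-g_1,v_i\rangle,$$

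where we used (2.6). The last sum is the right side of (2.7). □

**Theorem 2.1.** *Under Assumption 2.1 and the above hypotheses on $F$, we have $u^{n+\frac im}\to u$ strongly in $V$, for every $i$ and every $u^0\in K$.*

*Proof.* The sequence $e_n\ge0$ is nonincreasing, so $D_n\to0$. By (2.5) and (2.2), $w_j\to0$ and $g_j-g_{j-1}\to0$. The $v_i$ are bounded, so (2.7) gives $e_n\to0$. The first inequality in (2.5) completes the proof. □

## 3 Error estimate

Now let

$$\alpha(\tau)=A\tau^p,\qquad\beta(\tau)=B\tau^{q-1},\qquad p\ge q>1,\tag{3.1}$$

where $A,B>0$ may depend on $M$. Then $\lambda(\tau)=a\tau^p$ with $a=A/p$.

**Assumption 3.1.** *There is a constant $C_0$ such that the $v_i$ in (2.1) can always be chosen with*

$$\sum_{i=1}^m\|v_i\|^p\le C_0^p\Big(\|v-w\|^p+\sum_{i=1}^m\|w_i\|^p\Big).$$

Let $\varepsilon_{ij}\ge0$ be numbers such that

$$\langle F'(x+y)-F'(x),z\rangle\le\varepsilon_{ij}B\|y\|^{q-1}\|z\|\qquad(y\in V_j,\ z\in V_i)$$

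whenever $x,x+y\in K$ have norm at most $M$. The indices are ordered as they are used in the proof in [1]. One may always take $\varepsilon_{ij}=1$.

Let $T$ be a set of pairs $(i,j)$ with $j\ge2$, and let $z_i\in V_i$. Hölder's inequality, first in $j$ and then in $i$, together with (2.5), gives

$$\sum_{(i,j)\in T}\langle g_j-g_{j-1},z_i\rangle\le B\,|\varepsilon|_T\Big(\frac{D_n}a\Big)^{\frac{q-1}p}\Big(\sum_i\|z_i\|^p\Big)^{\frac1p},\tag{3.2}$$

where

$$|\varepsilon|_T=\Big[\sum_i\Big(\sum_{j:(i,j)\in T}\varepsilon_{ij}^{\frac p{p-q+1}}\Big)^{\frac{p-q+1}{p-1}}\Big]^{\frac{p-1}p}.$$

Let $\gamma=|\varepsilon|_T$ for $T=\{2\le j\le i\le m\}$. If all $\varepsilon_{ij}=1$, then $\gamma\le(m-1)^{2-q/p}$.

**Theorem 3.1.** *Suppose that the hypotheses of Theorem 2.1, (3.1) and Assumption 3.1 hold. Put*

$$r=\frac{p-1}{q-1},\qquad L=Ba^{-q/p}\gamma\,C_0,\qquad C_1=L^{\frac p{p-1}}.$$

*Then, for all $n\ge0$, we have $a\|u^n-u\|^p\le e_n$ and*

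$$e_{n+1}\le C_1D_n^{1/r}.\tag{3.3}$$

*Consequently:*

*(i) if $p=q$, then $e_n\le\Big(\dfrac{C_1}{C_1+1}\Big)^ne_0$;*

*(ii) if $p>q$ and $u^0\ne u$, then $e_n\le\dfrac{e_0}{(1+nC_2e_0^{r-1})^{1/(r-1)}}$, where $C_2=\dfrac{r-1}{re_0^{r-1}+C_1^r}$.*

*Proof.* The norm bound is (2.5). Put

$$R^p=a\Big(\|x_1-u\|^p+\sum_{i=2}^m\|w_i\|^p\Big),\qquad b=LD_n^{\frac{q-1}p}.$$

Assumption 3.1 says that $\sum_i\|v_i\|^p\le C_0^pR^p/a$. So (2.7) and (3.2) give

$$e_{n+1}+R^p\le bR.$$

Dropping the first term gives $R\le b^{1/(p-1)}$. Dropping the second then gives $e_{n+1}\le b^{p/(p-1)}$, which is (3.3).

If $r=1$, then (3.3) reads $(1+C_1)e_{n+1}\le C_1e_n$, which proves (i). Let $r>1$ and $e_{n+1}>0$. By the mean value theorem and (3.3),

$$e_n^r\le e_{n+1}^r+re_0^{r-1}D_n\le(C_1^r+re_0^{r-1})D_n.$$

Since $t\mapsto t^{1-r}$ is convex, $e_{n+1}^{1-r}-e_n^{1-r}\ge(r-1)e_n^{-r}D_n\ge C_2$. Summing over $n$ proves (ii). □

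The last step is a direct proof of the form of [12, Lemma 3.2] used in [1].

It remains to compare the constants. Write $|\varepsilon|=|\varepsilon|_T$ for $T=\{i<j\}$, and put $\kappa=Ba^{-q/p}|\varepsilon|$ and $\nu=\frac qp-\frac1r=\frac{p-q}{p(p-1)}$. For $0<\eta<1$, the constant $\hat C$ of [1] is given by

$$(1-\eta)\hat C=\kappa(1+2C_0)e_0^\nu+(\kappa C_0)^{\frac p{p-1}}\eta^{-\frac1{p-1}}.$$

Theorem 3.1 of [1] consists of (i) and (ii) with $\hat C$ in place of $C_1$, and of the norm bounds for $u^1,u^2,\dots$ obtained by inserting them into

$$a\|u^{n+1}-u\|^p\le\frac{1-\eta}{2-\eta}\,\hat C\,e_n^{1/r}.\tag{3.4}$$

Since (i) and (ii) used only (3.3), it suffices to check (3.3) with $\hat C$, and (3.4).

**Remark 3.1.** Suppose that $\gamma\le|\varepsilon|$. This holds with equality if all $\varepsilon_{ij}=1$, because both triangles have rows of lengths $1,\dots,m-1$. Then $L\le\kappa C_0$, so $C_1\le(1-\eta)\eta^{1/(p-1)}\hat C\le\hat C$. Moreover, (3.3) gives

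$$e_{n+1}=e_{n+1}^{\frac{p-1}p}e_{n+1}^{\frac1p}\le Le_n^{q/p}\le\kappa C_0e_0^\nu e_n^{1/r}\le\tfrac12(1-\eta)\hat Ce_n^{1/r},$$

which implies (3.4).

**Remark 3.2.** For arbitrary $\varepsilon_{ij}$, the constant $\hat C$ is obtained by linearizing at $x_m$, as in [1]. Put $z_1=-v_1$ and $z_i=w_i-v_i$ for $i\ge2$. By (2.6), $\sum_iz_i=x_m-u$ and $\langle g_i,z_i\rangle\le0$. So (2.3) and (3.2) give

$$e_{n+1}+a\|x_m-u\|^p\le\sum_i\langle g_m-g_i,z_i\rangle\le\kappa D_n^{\frac{q-1}p}\big(D_n^{1/p}+C_0R\big).$$

By (2.5), $R^p\le e_{n+1}+2D_n$, so $R\le e_{n+1}^{1/p}+2D_n^{1/p}$. Use $D_n\le e_0$ and the inequality $ct^{1/p}\le\eta t+(c^p/\eta)^{1/(p-1)}$, with $t=e_{n+1}$ and $c=\kappa C_0D_n^{(q-1)/p}$. The result is

$$(1-\eta)e_{n+1}+a\|u^{n+1}-u\|^p\le(1-\eta)\hat CD_n^{1/r}.$$

This contains (3.3) with $\hat C$. It also gives (3.4), since $a\|u^{n+1}-u\|^p\le e_{n+1}$ and $D_n\le e_n$.

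## 4 The multiplicative Schwarz method in Sobolev spaces

Let $\Omega=\bigcup_{i=1}^m\Omega_i\subset\mathbf R^d$, where all the sets are bounded Lipschitz domains. Take $V=W_0^{1,s}(\Omega)$ and $V_i=W_0^{1,s}(\Omega_i)$ with $1<s<\infty$. The functions may be vector valued. We consider convex sets with the following property.

**Property 4.1.** *$\theta v+(1-\theta)w\in K$ for all $v,w\in K$ and all $\theta\in C^1(\bar\Omega)$ with values in $[0,1]$.*

We assume that there are cut-off functions $\chi_i\in C^1(\bar\Omega)$ with

$$0\le\chi_i\le1,\qquad\chi_i=0\ \text{ in }\Omega\setminus\Omega_i,\qquad\prod_{i=1}^m(1-\chi_i)=0\ \text{ in }\Omega.\tag{4.1}$$

The partitions of unity $\theta_j^i$ assumed in [1, (4.2)] provide them: take $\chi_i=\theta_i^i$. Indeed, $\theta_i^i(x)=1$ for the last index $i$ with $x\in\Omega_i$.

**Proposition 4.1.** *Property 4.1 and (4.1) imply Assumption 3.1.*

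*Proof.* Let $v,w,w_i,x_i$ be as in Assumption 2.1. Put $\pi_0=1$, $\pi_i=(1-\chi_1)\cdots(1-\chi_i)$, and

$$v_i=\pi_{i-1}(v-x_{i-1})-\pi_i(v-x_i).\tag{4.2}$$

Since $\pi_m=0$, the sum of the $v_i$ is $v-w$. Rearranging (4.2), we find

$$v_i=\pi_{i-1}\chi_i(v-x_{i-1})+\pi_iw_i\in V_i,$$

$$x_{i-1}+v_i=(1-\pi_{i-1})x_{i-1}+\pi_{i-1}\big(\chi_iv+(1-\chi_i)x_i\big)\in K,$$

where Property 4.1 is used twice. Multiplication by $\pi_i$ is bounded on $V$, so for some constant $c$,

$$\|v_i\|\le cN,\qquad N=\|v-w\|+\sum_j\|w_j\|.\tag{4.3}$$

By Hölder's inequality, (4.3) gives Assumption 3.1 with $C_0=(m+1)c$. □

## 5 One- and two-level multiplicative Schwarz methods

In this section $1\le s\le\infty$. We write $\|\cdot\|_{0,s}$ and $\|\cdot\|_{1,s}$ for the norms of $L^s$ and $W^{1,s}$, and $|\cdot|_{1,s}$ for the seminorm. The constants $C$ do not depend on $h$, $H$, $\delta$ or $m$.

### 5.1 One-level method

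Let $\mathcal T_h$ be a regular simplicial mesh of $\Omega$: each element has diameter at most $h$ and contains a ball of diameter $h/C$. Divide $\Omega$ into non-overlapping subdomains $O_k$ made of elements. Enlarge each to an open set $O_k^\delta$ by adding the elements within distance $\delta$. Color the $O_k^\delta$ with $m$ colors so that sets of the same color are disjoint, and let $\Omega_i$ be the union of those of color $i$.

Let $V^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with the norm $\|\cdot\|_{1,s}$. Let $V_i^h$ consist of those vanishing outside $\Omega_i$, and let $I_h$ denote nodal interpolation. The closed convex set $K^h\subset V^h$ is required to have the following property.

**Property 5.1.** *$I_h(\theta v+(1-\theta)w)\in K^h$ for all $v,w\in K^h$ and all $\theta$ with values in $[0,1]$.*

Only the nodal values of $\theta$ matter, so its smoothness is irrelevant. We use Lipschitz cut-offs satisfying (4.1) and $|\nabla\chi_i|\le C/\delta$. An example is $\chi_i=\max\{0,1-\operatorname{dist}(\cdot,U_i)/\delta\}$, where $U_i$ is the union of the $O_k$ of color $i$.

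**Proposition 5.1.** *If $K^h$ has Property 5.1, then Assumption 3.1 holds for $V_1^h,\dots,V_m^h$ with*

$$C_0=C(m+1)\Big(1+\frac{m-1}\delta\Big).$$

*Proof.* Apply $I_h$ to (4.2). The identities in the previous proof hold at the nodes, so $v_i\in V_i^h$ and (2.1) holds.

Let $f\in V^h$, and let $\theta$ be Lipschitz with values in $[0,1]$. Comparing values at the vertices of an element $\tau$ gives, on $\tau$,

$$|I_h(\theta f)|\le\max_\tau|f|,\qquad|\nabla I_h(\theta f)|\le C\big(|\nabla f|+\|\nabla\theta\|_\infty\max_\tau|f|\big).$$

Also $|\tau|^{1/s}\max_\tau|f|\le C\|f\|_{L^s(\tau)}$, because $f$ is affine on $\tau$. Since $|\nabla\pi_k|\le C(m-1)/\delta$ for all $k$, we obtain

$$\|v_i\|_{1,s}\le C\max_k\Big(\|v-x_k\|_{1,s}+\frac{m-1}\delta\|v-x_k\|_{0,s}\Big).\tag{5.1}$$

Thus (4.3) holds with $c=C(1+(m-1)/\delta)$. □

### 5.2 Two-level method

Here the functions are scalar, as in the two-level proof of [1]. Let $\mathcal T_h$ refine a regular mesh $\mathcal T_H$, and let $\delta\le H$. Each $O_k$ is now a union of coarse elements and has diameter at most $CH$. Let $O$ be the interior of $\bigcup_k\bar O_k$.

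Following [1], we allow $O$ to omit a boundary strip: every point of $\bar\Omega\setminus O$ lies within $\rho H$ of $\partial\Omega$, for a fixed $\rho\ge1$. If $O\ne\Omega$, we assume that the $\Omega_i$ still cover $\Omega$ and that cut-offs as above exist (compare [1, (5.1)]). The coarse space $V_0^H\subset V^h$ consists of the continuous functions that are piecewise linear on $\mathcal T_H$ and vanish outside $O$. Put

$$C_{d,s}=\begin{cases}1&\text{if }s>d\text{ or }s=d=1,\\ \big(1+\ln\frac Hh\big)^{\frac{d-1}d}&\text{if }s=d>1,\\ \big(\frac Hh\big)^{\frac{d-s}s}&\text{if }s<d.\end{cases}$$

The next lemma uses a variant of the nonlinear interpolation of Tai [11] and Badea [1], and a discrete Sobolev inequality of the type found in [7].

**Lemma 5.1.** *For each $f\in V^h$ there is $f_H\in V_0^H$, lying between $0$ and $f$ at every point, such that*

$$\|f-f_H\|_{0,s}+H|f_H|_{1,s}\le CH\,C_{d,s}|f|_{1,s}.$$

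*Proof.* Extend $f$ by zero to $\mathbf R^d$. At a coarse node $z\in\bar O$, let $f_H(z)$ be the number of least modulus in the interval $f(\bar B(z,\rho H))$. This number is zero for $z\in\partial O$, so these values define $f_H\in V_0^H$. If $z$ is a vertex of a coarse element containing $x\in O$, then $f_H(z)$ lies between $0$ and $f(x)$. Hence so does $f_H(x)$.

Let $\omega(x)$ be the oscillation of $f$ on $Q=\bar B(x,2\rho H)$. The vertex values just considered are values of $f$ on $Q$, and so is $0$ if $x\in\Omega\setminus O$. Therefore $|f-f_H|+H|\nabla f_H|\le C\omega$ almost everywhere in $\Omega$. By Fubini's theorem (or directly, if $s=\infty$), it is enough to prove

$$\omega(x)\le CH^{1-d/s}C_{d,s}\,G,\qquad G=\|\nabla f\|_{L^s(B(x,3\rho H))}.\tag{5.2}$$

The classical potential estimate [9, Lemma 7.16] states that a function $f\in W^{1,1}$ on a ball $Q$, with mean $f_Q$, satisfies

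$$|f(y)-f_Q|\le C\int_Q|\nabla f(z)|\,|y-z|^{1-d}\,dz\qquad\text{for a.e. }y\in Q.$$

Since $\nabla f$ is constant on each fine element, $|\nabla f|\le Ch^{-d/s}G$ on $Q$. So the region $|y-z|<h$ contributes at most $Ch^{1-d/s}G\le CH^{1-d/s}C_{d,s}G$. By Hölder's inequality, the rest contributes at most $G$ times the $L^{s'}$ norm of $|z|^{1-d}$ on $\{h\le|z|\le4\rho H\}$, where $1/s+1/s'=1$. In polar coordinates, this norm is at most $CH^{1-d/s}C_{d,s}$. This proves (5.2). □

**Proposition 5.2.** *In the setting of this subsection, if $K^h$ has Property 5.1, then Assumption 3.1 holds for $V_0^H,V_1^h,\dots,V_m^h$ with*

$$C_0=C(m+2)\Big(1+(m-1)\frac H\delta\,C_{d,s}\Big).$$

*Proof.* Now $x_i=w+w_0+\dots+w_i$, and the sum defining $N$ includes $\|w_0\|$. Put $f=v-x_0$, so that $\|f\|_{1,s}\le N$. If $m=1$, take $v_0=w_0$ and $v_1=f$.

For $m\ge2$ take $v_0=w_0+f_H$, as in [1]. The functions $w+v_0=x_0+f_H$ and $v'=v-f_H$ lie between $x_0$ and $v$ at every node, so they belong to $K^h$. Apply the construction of Proposition 5.1 to $v'$, $x_0$ and $w_1,\dots,w_m$. It gives $v_i\in V_i^h$ with $x_{i-1}+v_i\in K^h$ and $\sum_{i\ge1}v_i=v'-x_0=v-w-v_0$.

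The components of $\Omega_j$ have diameter at most $CH$, so Friedrichs' inequality gives $\|w_j\|_{0,s}\le CH|w_j|_{1,s}$ for $j\ge1$. Since $v'-x_k=f-f_H-\sum_{j=1}^kw_j$, Lemma 5.1 yields

$$\|v_0\|_{1,s}+\|v'-x_k\|_{1,s}+H^{-1}\|v'-x_k\|_{0,s}\le C\,C_{d,s}N.$$

By (5.1), inequality (4.3) holds for all $m+1$ components with $c=C(1+(m-1)H/\delta)\,C_{d,s}$. The claim follows because $(m-1)H/\delta\ge1$. □

Inserting these values of $C_0$ into Theorem 3.1 gives the one- and two-level error estimates. The dependence of $C_0$ on $h$, $H$ and $\delta$ is the same as in [1].
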